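# ℓ₁ minimisation with linearly preprocessed noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restricted isometry property (RIP) does not prevent equality constrained ℓ₁ minimisation from amplifying measurement errors. We ask how much can be gained by applying a linear map, for instance a projection, to the data before decoding a $k$-sparse signal. For every $d\times N$ matrix with RIP of order a large constant multiple of $k$, we show that the amplification of arbitrary noise can be reduced to a constant times
$$\min\Big\{\Big(\frac{d}{k\log(\mathrm eN/k)}\Big)^{1/2},\ d^{1/4},\ \Big(\frac Nk\Big)^{1/4}\Big\}.$$
We construct RIP matrices for which no linear map gives a smaller order. The lower bound holds for the ℓ₁ error when $Ck\log(\mathrm eN/k)\le d\le N$, and for the euclidean error when in addition $N\ge Cd\log\log d$.

## 1 Introduction

In compressed sensing one observes $y=\Phi x+e\in\mathbb R^d$, where $\Phi$ is a known $d\times N$ matrix, the signal $x\in\mathbb R^N$ is nearly sparse and $e$ is an unknown error. Let $\Sigma_k$ be the set of vectors with at most $k$ non-zero coordinates, and let $\sigma_k^1(x)$ be the ℓ₁ distance from $x$ to $\Sigma_k$. The matrix has RIP$(k,\delta)$ if
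$$(1-\delta)\|x\|_2\le\|\Phi x\|_2\le(1+\delta)\|x\|_2\qquad\text{for } x\in\Sigma_k .$$
When a bound $\|e\|_2\le\epsilon$ is known, RIP guarantees that minimising $\|z\|_1$ subject to $\|\Phi z-y\|_2\le\epsilon$ is stable [2]. The decoder
$$\Delta_1(y)=\operatorname{Argmin}\{\|z\|_1:\ \Phi z=y\}$$
needs no such bound. Wojtaszczyk [19, Theorem 2.3] described its behaviour as follows.

**Theorem 1.1.** *Let $\Phi$ be surjective and satisfy RIP$(2k,\delta)$ with $\delta<\sqrt2-1$. Put $\|e\|_\Phi=\max(\|e\|_2,\,k^{-1/2}\|\Delta_1(e)\|_1)$. Then for all $x$ and $e$*
$$\|\Delta_1(\Phi x+e)-x\|_2\le C\big(\|e\|_\Phi+k^{-1/2}\sigma^1_k(x)\big).$$

An example in [19] shows that the error can exceed $\|e\|_2$ by an arbitrarily large factor. There are several ways to respond to this.

- One can restrict the class of matrices. The norm $\|\cdot\|_\Phi$ has been estimated for Gaussian [17], subgaussian [5], Weibull [6] and heavy-tailed [10, 12] random matrices. For rows of modulus-bounded entries, and for general RIP matrices in terms of the smallest singular value, see Brugiapaglia and Adcock [1]. Their general bound on the amplification is of order $\sqrt{d/k}$ when that singular value is of order $\sqrt{N/d}$.

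- One can change the minimisation problem, by adding columns to $\Phi$ [18, 19] or by penalising the residual [13]. In this way the amplification becomes bounded.

- One can try to discard the harmful part of the data. By [19, Proposition 3.1], if the columns of $\Phi$ lie within $\gamma/\sqrt k$ of a subspace, then projecting onto it adds at most $\gamma$ to the RIP constant. If no proper subspace is that close, then $\|e\|_\Phi\le\gamma^{-1}\|e\|_2$.

The last alternative suggests that some projection of an RIP matrix might always be robust. It cannot simply be iterated, because the losses accumulate. In this paper we find out how far the idea can be taken.

We allow every linear map $T:\mathbb R^d\to\mathbb R^m$ for which $T\Phi$ is onto, and put
$$\Delta_T(y)=\operatorname{Argmin}\{\|z\|_1:\ T\Phi z=Ty\}.\tag{1}$$
The map $T$ may depend on $\Phi$ and $k$ in any way, and $T\Phi$ need not have RIP. All our results hold for every rule of choosing among the minimisers. For $p=1,2$ let $L_p(\Phi,T)$ be the least $L\in[0,\infty]$ such that
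$$\|\Delta_T(\Phi x+e)-x\|_p\le L\,k^{1/p-1/2}\|e\|_2\qquad\text{for all }x\in\Sigma_k,\ e\in\mathbb R^d.\tag{2}$$
How small can $L_p(\Phi,T)$ be made if we know only that $\Phi$ has RIP? Put
$$\kappa=k\log(\mathrm eN/k),\qquad \Lambda=\min\big\{(d/\kappa)^{1/2},\ d^{1/4},\ (N/k)^{1/4}\big\}.$$
Our answer has three parts.

1. There is an absolute constant $b$ such that every matrix with RIP$(bk,\frac12)$, $bk\le N$, admits a map $T$ with $L_1,L_2\le C\Lambda$ (Theorem 2.5). In particular every such matrix with $d\le C\kappa$ rows can be made robust.

2. If $C\kappa\le d\le N$, there is a matrix with RIP$(bk,\delta)$ such that $L_1(\Phi,T)\ge c\Lambda$ for all $T$. Here $b$ and $\delta$ are arbitrary, and $C,c$ depend on them.

3. If also $N\ge Cd\log\log d$, there is such a matrix with $L_2(\Phi,T)\ge c\Lambda$ for all $T$. All its singular values are at least 1.

Parts 2 and 3 form Theorem 3.1, our main result. Earlier examples do not give it. The example in [19] is repaired by deleting the $k$ rows that were added to a robust matrix. A matrix with entries $\pm d^{-1/2}$ has $L_1(\Phi,I)\ge\sqrt{d/k}$ (see [1, 5]), but part 1 repairs it whenever it has the required RIP and $d\le C\kappa$.

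## 2 General estimates

In this section $C,c$ are positive absolute constants. We write $B_p^n$ for the unit ball of $\ell_p^n$. For a subspace $F$, its euclidean unit ball is $B_F$ and the orthogonal projection onto it is $P_F$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. The Gaussian width of a set is $w(K)=\mathbb E\sup_{y\in K}\langle g,y\rangle$, and $\mathcal N(K,K')$ is the least number of translates of $K'$ that cover $K$.

We use the following known facts.

**(A) Concentration** [7, Chapter 8]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $\exp(-u^2/2)$. For sets $K_1,\dots,K_M\subset RB_2^n$ we have $w(\bigcup K_i)\le\max w(K_i)+CR\sqrt{\log M}$.

**(B) Sudakov's inequality** [14, Chapter 5]. A $\rho$-separated subset of $K$ has at most $\exp(Cw(K)^2/\rho^2)$ points.

**(C) The inequalities of Chevet and Gordon** [4, 8, 9]. Let $G$ be a standard Gaussian $m\times n$ matrix. Let $K\subset B_2^n$ be compact, let $S$ be a compact set of unit vectors in $\mathbb R^n$, and let $Q$ be a matrix with $n$ rows. Then
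$$\mathbb E\min_{\|\xi\|_2=1}\max_{y\in K}\langle Gy,\xi\rangle\ge w(K)-\sqrt m,\qquad \mathbb E\|GQ\|\le\sqrt m\|Q\|+\|Q\|_{HS},$$
$$\sqrt{m-1}-w(S)\le\mathbb E\min_{y\in S}\|Gy\|_2\le\mathbb E\max_{y\in S}\|Gy\|_2\le\sqrt m+w(S).$$
For $m\ge n$ the smallest singular value of $G$ has mean at least $\sqrt m-\sqrt n$.

**(D) Pisier's form of Milman's ellipsoid** [14, Chapter 7]. For every symmetric convex body $K\subset\mathbb R^n$ there is a centred ellipsoid $\mathcal E$ such that $\mathcal N(K,t\mathcal E)$ and $\mathcal N(\mathcal E,tK)$ are at most $\exp(Cn/t)$ for all $t\ge1$.

Let $b\ge64^2$ be an even integer, to be fixed in Proposition 2.3, and let $s=bk\le N$. Put
$$D_j=\operatorname{conv}(\Sigma_j\cap B_2^N),\qquad \mathcal H=\{h\in\mathbb R^N:\ \|h\|_2=1,\ \|h\|_1\le4\sqrt k\}.$$
We call $T:\mathbb R^d\to\mathbb R^m$ *admissible* for $\Phi$ if
$$T\Phi(D_s)\supset B_2^m\qquad\text{and}\qquad T\Phi h\ne0\ \text{ for all }h\in\mathcal H.$$
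The first lemma is the argument of [17, 19], applied to $T\Phi$.

**Lemma 2.1.** *If $T$ is admissible, then for $p=1,2$ and all $x,e$*
$$\|\Delta_T(\Phi x+e)-x\|_p\le4k^{1/p-1}\sigma_k^1(x)+5\sqrt b\,k^{1/p-1/2}\|Te\|_2 .$$

*Proof.* Choose $u\in\|Te\|_2D_s$ with $T\Phi u=Te$. Then $\|u\|_2\le\|Te\|_2$ and $\|u\|_1\le\sqrt s\|Te\|_2$. Put $x'=x+u$ and $h=\Delta_T(\Phi x+e)-x'$. Since $T\Phi h=0$, we have $\|h\|_2\le\|h\|_1/(4\sqrt k)$. Let $S$ carry the $k$ largest coordinates of $x'$. From $\|x'+h\|_1\le\|x'\|_1$ we get
$$\|h\|_1\le2\|h|S\|_1+2\sigma_k^1(x')\le\tfrac12\|h\|_1+2\sigma_k^1(x').$$
So $\|h\|_1\le4\sigma_k^1(x)+4\|u\|_1$. The error equals $h+u$, and both estimates follow. □

It remains to find admissible maps of small norm. The next lemma combines the Dvoretzky–Milman theorem with Gordon's escape theorem.

**Lemma 2.2.** *Let $K,S,Q$ be as in (C), with $K$ convex. Suppose that $m\ge64$ and $3w(S)\le\sqrt m\le w(K)/3$. Let $G$ be an $m\times n$ matrix with independent $N(0,1/m)$ entries. With probability at least $1-3\exp(-m/32)>0$,*
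$$G(K)\supset B_2^m,\qquad 0\notin G(S),\qquad \|GQ\|\le2\|Q\|+m^{-1/2}\|Q\|_{HS}.$$

*Proof.* Apply (C) to $\sqrt mG$, and then (A) three times with $u=\sqrt m/4$. Outside the exceptional events, the support function of $G(K)$ is at least $3-1-\frac14$ on the unit sphere. Also $\|Gy\|_2\ge\sqrt{1-1/m}-\frac13-\frac14>0$ on $S$, and the norm estimate holds. □

It is known that a Gaussian map preserves RIP [16]. The first part of the following proposition shows that, with the right number of rows, it also produces the ball required for robustness. The second part uses a map adapted to $\Phi$.

**Proposition 2.3.** *The absolute constant $b$ can be chosen so that the following holds for every $d\times N$ matrix $\Phi$ with RIP$(s,\frac34)$.*

1. *There is an admissible $T$ with $\|T\|\le C\sqrt{d/\kappa}$.*
2. *If $\Phi(D_s)\supset rB_F$, where $r>0$ and $\dim F=n\ge1$, then there is an admissible $T$ with $\|T\|\le C(r^{-1}+\sqrt{d/n})$.*

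*Proof.* Split $h\in\mathcal H$ into blocks of $j$ coordinates in decreasing order of modulus. The euclidean norms of all blocks but the first sum to at most $\|h\|_1/\sqrt j$. Taking $j=k$ and then $j=s$ gives
$$h\in5D_k,\qquad\|\Phi h\|_2\ge\tfrac14-2\cdot\tfrac4{\sqrt b}\ge\tfrac18.\tag{3}$$
We also have, with constants independent of $b$,
$$w(\Phi D_j)\le C\sqrt{j\log(\mathrm eN/j)}\quad(j\le s),\qquad w(\Phi D_s)\ge c\sqrt{s\log(\mathrm eN/s)}.\tag{4}$$
The upper bound follows from (A), applied to $\binom Nj$ balls of radius 2 and dimension $j$. For the lower bound, $\Sigma_{s/2}\cap B_2^N$ contains a $\frac12$-separated set of cardinality at least $\exp(cs\log(\mathrm eN/s))$. This follows from [7, Lemma 10.12] when $N/s$ is large, and from a volume estimate in $B_2^{s/2}$ otherwise. The image of this set is $\frac18$-separated, so (B) applies.

*Part 1.* Take $K=\frac12\Phi(D_s)$, $Q=I$ and $S=\{\Phi h/\|\Phi h\|_2:h\in\mathcal H\}$. By (3), $S\subset40\Phi(D_k)$. Hence $w(S)\le C_0\sqrt\kappa$, with $C_0\ge3$ independent of $b$. Put $m=\lceil9C_0^2\kappa\rceil$. Since
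$$s\log(\mathrm eN/s)\ge\frac{b\kappa}{1+\log b},$$
we can fix $b$ so that $w(K)\ge3\sqrt m$. Then $m\le d$, and Lemma 2.2 gives an admissible $T=G$ with $\|T\|\le3\sqrt{d/m}$.

*Part 2.* Now put $K=\Phi(D_s)$, so that $w(K)\le C\sqrt\kappa$. We shall choose absolute constants $\eta\ge1$ and then $A$. By Part 1 we may assume $n\ge A\kappa$.

Apply (D) to $P_FK\supset rB_F$. Increase to $r$ every semiaxis of $\mathcal E$ which is shorter than $r$. The resulting ellipsoid $\mathcal E'$ satisfies
$$\mathcal E\subset\mathcal E'\subset\mathcal E+rB_F\subset\mathcal E+P_FK .$$
Let $T_0$ be $P_F$ followed by a linear map of $\mathcal E'$ onto $B_2^n$, and put $K_0=T_0K$. Then $\|T_0\|\le1/r$, and for $t\ge1$
$$\mathcal N(K_0,tB_2^n)\le\exp(Cn/t),\qquad \mathcal N(B_2^n,2tK_0)\le\exp(Cn/t).\tag{5}$$
Define
$$Qy=(T_0y,\eta y),\qquad\tilde K=Q(K)\cap B_2^{n+d},\qquad S=\{Q\Phi h/\|Q\Phi h\|_2:\ h\in\mathcal H\}.$$

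We first bound $w(\tilde K)$ from below. By (5) there is an absolute $t_0\ge1$ with $\mathcal N(B_2^n,2t_0K_0)\le2^n$. If $A\ge C\eta^2$, then (B) shows that $K$ is covered by $2^n$ balls of radius $1/(2\eta)$. Take a $\frac18$-separated set of $8^n$ points in $B_2^n$. By two applications of the pigeonhole principle, $2^n$ of them have the form $v+2t_0T_0y_i$, with one vector $v$ and with all $y_i\in K$ in one of those balls.

The vectors $y_i'=(y_i-y_1)/2$ belong to $K$ and satisfy $\|T_0y_i'\|_2\le\frac12$ and $\eta\|y'_i\|_2\le\frac12$. So the points $Qy_i'$ lie in $\tilde K$, and they are $1/(32t_0)$-separated. By (B),
$$w(\tilde K)\ge c_0\sqrt n,$$
where $c_0$ does not depend on $\eta$ or $A$.

Next, (3) gives $S\subset(40\eta^{-1}K_0\cap B_2^n)\times40K$. By (5) with $t=\sqrt\eta$, the first factor is covered by $\exp(Cn/\sqrt\eta)$ balls of radius $40/\sqrt\eta$. So (A) yields
$$w(S)\le C(\eta^{-1/4}+A^{-1/2})\sqrt n .$$
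Choose $\eta$ and then $A$ so large that Lemma 2.2 applies to $\tilde K,S,Q$ with $m=\lfloor c_0^2n/9\rfloor$. The map $T=GQ$ is then admissible. The bound on its norm follows from $\|Q\|\le r^{-1}+\eta$ and $\|Q\|_{HS}\le r^{-1}\sqrt n+\eta\sqrt d$. □

To find the ball needed in Part 2 we use the Kolmogorov widths
$$\mathbf d_j(X)=\inf_{\dim E\le j}\ \sup_{y\in X}\operatorname{dist}(y,E).$$
The next lemma is a simple variant of Pukhov's inequality between Kolmogorov and Bernstein widths [15].

**Lemma 2.4.** *Let $X\subset\mathbb R^d$ be compact and $\mathbf d_{2n-1}(X)\ge\gamma>0$. Then there are a matrix $Y$ with $2n$ linearly independent columns from $X$ and an $n$-dimensional subspace $F$ such that $Y(B_2^{2n})\supset2^{-1/2}\gamma B_F$.*

*Proof.* Choose the columns to maximise $\det Y^*Y$. Each column is then at distance at least $\gamma$ from the span of the others. The inverse squares of these distances are the diagonal entries of $(Y^*Y)^{-1}$. Hence the singular values $\lambda_1\ge\dots\ge\lambda_{2n}$ of $Y$ satisfy $n\lambda_n^{-2}\le\sum\lambda_i^{-2}\le2n\gamma^{-2}$. □

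**Theorem 2.5.** *There are absolute constants $b$ and $C$ with the following property. If $bk\le N$ and $\Phi$ satisfies RIP$(bk,\frac12)$, then there is a linear map $T$ such that for $p=1,2$, all $x\in\mathbb R^N$ and all $e\in\mathbb R^d$*
$$\|\Delta_T(\Phi x+e)-x\|_p\le4k^{1/p-1}\sigma^1_k(x)+C\Lambda\,k^{1/p-1/2}\|e\|_2 .$$

*Proof.* By Lemma 2.1 it suffices to find, for each of the three terms in $\Lambda$, an admissible map with norm at most $C$ times that term. The first term is given by Proposition 2.3(1).

For the other two, note the following. If an orthogonal projection $P$ satisfies $\|(I-P)\Phi x\|_2\le\frac14$ on $D_s$, then $P\Phi$ has RIP$(s,\frac34)$. If $T'$ is admissible for $P\Phi$, then $T'P$ is admissible for $\Phi$.

*The term $d^{1/4}$.* Put $n=\lceil\sqrt d\rceil$. If $\mathbf d_{2n-1}(\Phi D_s)<\frac14$, we project to dimension less than $2n$, and Proposition 2.3(1) gives $\|T\|\le C\sqrt n$. Otherwise Lemma 2.4 gives
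$$\Phi(D_s)\supset Y(B_1^{2n})\supset(8\sqrt n)^{-1}B_F,$$
and Proposition 2.3(2) gives $\|T\|\le C(\sqrt n+\sqrt{d/n})$.

*The term $(N/k)^{1/4}$.* Project onto the span of the left singular vectors with singular values greater than $\frac14$. So we may assume that $\Phi$ has RIP$(s,\frac34)$, has $d'$ rows, and has $d'$ singular values greater than $\frac14$. Put $n=\lfloor d'\sqrt{k/N}\rfloor$. If $n<b\kappa$, then $d'/\kappa\le(b+1)\sqrt{N/k}$ and Proposition 2.3(1) suffices.

Otherwise $s\le n\le d'/4$. For every subspace $E$ of dimension less than $2n$, the columns $\phi_j$ of $\Phi$ satisfy
$$\sum_{j=1}^N\operatorname{dist}(\phi_j,E)^2=\|P_{E^\perp}\Phi\|_{HS}^2\ge d'/32 .$$
So Lemma 2.4 applies to the set of columns, with $\gamma^2=d'/(32N)$. A unit vector supported on $2n$ coordinates splits into at most $3n/s$ disjoint $s$-sparse pieces, and therefore lies in $\sqrt{3n/s}\,D_s$. Thus $\Phi(D_s)\supset rB_F$ with $r^2=\gamma^2s/(6n)$. Both $r^{-2}$ and $d'/n$ are at most $C\sqrt{N/k}$, and Proposition 2.3(2) completes the proof. □

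## 3 Examples and comments

**Examples.** We now show that each of the three terms in $\Lambda$ has the right order in the range where it is the smallest.

**Theorem 3.1.** *For every integer $b\ge1$ and every $\delta\in(0,1)$ there are $C,c>0$ such that the following holds whenever $k\le N$ and $C\kappa\le d\le N$.*

1. *There is a surjective $d\times N$ matrix $\Phi$ with RIP$(bk,\delta)$ such that $L_1(\Phi,T)\ge c\Lambda$ for every $T$.*
2. *If also $N\ge Cd\log\log d$, there is a $d\times N$ matrix $\Phi$ with RIP$(bk,\delta)$ and $\Phi\Phi^*\ge I$ such that $L_2(\Phi,T)\ge c\Lambda$ for every $T$.*

The construction makes the number $m$ of retained measurements harmful in both directions. About $d$ sparse signals will have orthonormal images. If $m$ is small, $T$ nearly erases one of them. If $m$ is large, some error has only preimages of large ℓ₁ norm. This proves Part 1.

A preimage of large ℓ₁ norm may still have small euclidean norm. For Part 2 we therefore plant unit vectors of ℓ₁ norm $O(\sqrt k)$ whose images are short and random. We show that the decoder, given such images as noise, returns long vectors on average. The length of image which works depends on $m$, so we plant about $\log\log d$ different lengths.

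In the rest of the proof constants may depend on $b$ and $\delta$. Put
$$s=bk,\qquad\theta=\delta/4,\qquad d_1=\lceil C_1\kappa\rceil,\qquad n=d-d_1,\qquad q=64n,$$
with $C_1$ chosen below. By taking $C$ large in the theorem we may assume that $d$ is large and that $n\ge\max(d/2,s)$.

The two parts use the same construction with different parameters:

- in Part 1, $J=0$ and $t=\min(k,\lfloor N/d\rfloor)$;
- in Part 2, $J=1+\lfloor\log_2\log_2d\rfloor$ and $t=\min(k,\lfloor N/(C_2d)\rfloor)$, with $C_2$ chosen below.

In both cases $t\ge1$ and $nt/k\ge c\min(d,N/k)$. So it is enough to prove
$$L_p(\Phi,T)\ge c\min\{(n/d_1)^{1/2},\ (nt/k)^{1/4}\}.\tag{6}$$
Let $t_\nu=\lceil2^{-\nu}t\rceil$ for $\nu\ge0$. Let $\gamma_1=\frac12$ and $\gamma_{\nu+1}=\gamma_\nu^2$. Then $\gamma_\nu\le2^{-\nu}$, and in Part 2 we have $\gamma_{J+1}<1/d$.

**Lemma 3.2.** *There are disjoint subsets of $\{1,\dots,N\}$, called cells, an $N\times n$ matrix $U_0$, and $N\times q$ matrices $U_1,\dots,U_J$ with the following properties.*

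1. *Each cell has a level $\nu\in\{0,\dots,J\}$. There are at most $Cq$ cells of level $\nu$, and each has $t_\nu$ elements. In Part 2 the cells cover at most $N/2$ coordinates.*
2. *The columns of $U_\nu$ are orthonormal, constant on each cell of level $\nu$, and zero outside these cells. The columns of $U_0$ are normalised indicators of cells.*
3. *The columns of $U_1,\dots,U_J$ have ℓ₁ norm at most $C\sqrt k$.*
4. *For $x\in\Sigma_s$ we have $\sum_{\nu=1}^J\|U_\nu^*x\|_2^2\le\theta^2\|x\|_2^2$.*

*Proof.* Level 0 needs $nt\le N$ coordinates, which settles Part 1.

For the other levels we use subspaces of Kashin's type [11]. There is an integer $a=a(\theta)$ such that, for every $j\ge1$, the space $\mathbb R^{aj}$ has a $j$-dimensional subspace on which $\|v|S\|_2\le\theta\|v\|_2$ whenever $\#S\le j$. To see this, take the range of a standard Gaussian $aj\times j$ matrix. By (A) and (C), with probability at least $1-\exp(-2j)-(\mathrm ea)^{-j}>0$ its smallest singular value is at least $(\sqrt a-3)\sqrt j$ and all its $j\times j$ submatrices have norm at most $(2+2\sqrt{\log(\mathrm ea)})\sqrt j$.

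For level $\nu\ge1$ take $j=\lceil s/t_\nu\rceil$ and repeat each coordinate $t_\nu$ times. This gives a $j$-dimensional space of vectors on a block of $aj$ cells. The block has $ajt_\nu\le2as$ coordinates. The $s$ largest coordinates of any of these vectors can be chosen within $j$ cells, so
$$\|v|S\|_2\le\theta\|v\|_2\qquad\text{when }\#S\le s.\tag{7}$$
Take $\lceil q/j\rceil\le2q/j$ disjoint blocks, choose an orthonormal basis of the space on each block, and keep $q$ of these vectors as the columns of $U_\nu$. They have ℓ₁ norm at most $\sqrt{2as}$, and at most $2aq$ cells are used.

All levels together need at most $nt+2aq(t+J)$ coordinates. This is at most $N/2$ if $C_2$, and then $C$, are large. Since the blocks are disjoint, (7) holds on the span of all columns of $U_1,\dots,U_J$. Property 4 is the dual form of this statement. □

Let $\Pi=\sum_{\nu=0}^JU_\nu U_\nu^*$, which is an orthogonal projection. Our matrix is
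$$\Phi x=\big(H(I-\Pi)x,\ \Psi x\big)\in\mathbb R^{d_1}\oplus\mathbb R^n,\qquad \Psi=U_0^*+\sum_{\nu=1}^J\gamma_\nu\Gamma_\nu U_\nu^*.\tag{8}$$
The $\Gamma_\nu$ are $n\times q$ matrices with $\|\Gamma_\nu\|\le2$. They will be chosen in Proposition 3.4.

We choose $H$ as a realisation of a $d_1\times N$ matrix with independent $N(0,1/d_1)$ entries. By (A), the unit vectors in $(I-\Pi)\Sigma_s$ form a set of width at most $C\sqrt\kappa$. So for large $C_1$, (A) and (C) give with probability at least $0.9$
$$\big|\,\|H(I-\Pi)x\|_2-\|(I-\Pi)x\|_2\big|\le\theta\|x\|_2\qquad\text{for }x\in\Sigma_s .$$
In Part 1 the rank of $I-\Pi$ is $N-n\ge d_1$, so $H(I-\Pi)$ is almost surely onto. In Part 2 this rank is at least $N/2\ge9d_1$, so with probability at least $0.9$ all $d_1$ singular values of $H(I-\Pi)$ are at least 1. We fix $H$ with these properties. The two blocks of $\Phi$ have orthogonal row spaces, and $\Psi\Psi^*\ge I$. Hence $\Phi$ is onto, and in Part 2 we have $\Phi\Phi^*\ge I$.

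For a unit vector $x\in\Sigma_s$, Lemma 3.2(4) gives $\|\Psi x-U_0^*x\|_2\le2\theta$. So $\|\Phi x\|_2$ differs by at most $3\theta$ from
$$\big(\|(I-\Pi)x\|_2^2+\|U_0^*x\|_2^2\big)^{1/2}\in[1-\theta,1].$$
Thus $\Phi$ has RIP$(s,\delta)$.

The map $T$ is chosen after the $\Gamma_\nu$, so we need one finite net which serves all $T$. We obtain it from a weighted form of Maurey's empirical method (see [3]). For a matrix $Z$ let $|Z|_1$ be the sum of the moduli of its entries.

**Lemma 3.3.** *For integers $M,q\ge1$ and numbers $R,\alpha,r>0$ there is a set $\mathcal Z$ of $M\times q$ matrices with*
$$\log\#\mathcal Z\le2M+12\sqrt q\,R\alpha/r$$
*and with the following property. For every linear map $\Theta$ from $\mathbb R^M$ to a euclidean space with $\|\Theta\|_{HS}\le\alpha$, and every $Z$ with $|Z|_1\le R$, some $Z'\in\mathcal Z$ satisfies $\|\Theta(Z-Z')\|_{HS}\le r$.*

*Proof.* Put $\beta=r^2/(3R)$. There are at most $4^M$ sequences of positive integers $(p_j)_{j=1}^M$ with $\sum p_j\le2M$. For each of them put $h_j=\beta M/(\alpha^2p_j)$. Include in $\mathcal Z$ all matrices $Z'$ with $|Z'|_1\le3R$ whose $j$-th row has entries in $h_j\mathbb Z$ for every $j$.

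For $u>0$ we have $\sum_{i\in\mathbb Z}\exp(-u|i|)\le1+2/u\le\exp(2/u)$. So for any $\lambda>0$, one sequence contributes at most
$$\exp(3\lambda R)\prod_{j=1}^M\Big(\sum_{i\in\mathbb Z}\exp(-\lambda h_j|i|)\Big)^q\le\exp\Big(3\lambda R+\frac{12qR\alpha^2}{\lambda r^2}\Big)$$
matrices. The choice $\lambda=2\sqrt q\,\alpha/r$ gives the bound on $\#\mathcal Z$.

Given $\Theta$ with columns $\Theta_j$, take $p_j=1+\lfloor M\|\Theta_j\|_2^2/\alpha^2\rfloor$. Then $\sum p_j\le2M$ and $h_j\|\Theta_j\|_2^2\le\beta$. Round each entry $Z_{ji}$, independently and without bias, to a neighbouring multiple of $h_j$. The rounded entry has expected modulus $|Z_{ji}|$ and variance at most $h_j|Z_{ji}|$. Hence
$$\mathbb E|Z'|_1\le R,\qquad\mathbb E\|\Theta(Z-Z')\|_{HS}^2\le\beta R=r^2/3 .$$
By Markov's inequality some outcome satisfies both $|Z'|_1\le3R$ and $\|\Theta(Z-Z')\|_{HS}\le r$. □

**Proposition 3.4.** *In Part 2 put $\mu=C_3\sqrt{kn/t}$, with $C_3\ge1$ a large constant. The matrices $\Gamma_\nu$ can be chosen so that $\|\Gamma_\nu\|\le2$ and the following holds. Let $1\le\nu\le J$, and let $W\subset\mathbb R^n$ be any subspace with $\gamma_\nu\dim W\ge\mu$. If an $N\times q$ matrix $Z$ satisfies*
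$$|Z|_1\le|U_\nu|_1\qquad\text{and}\qquad P_W\Psi Z=P_W\Psi U_\nu,\tag{9}$$
*then $\|Z\|_{HS}\ge\sqrt q/4$.*

*Proof.* Let the $\Gamma_\nu$ be independent, with independent $N(0,1/q)$ entries. By (A) and (C) they all have norm at most 2, except with probability at most $J\exp(-q/4)$.

*The nets.* Choose one coordinate in each cell. Let $M\le CqJ$ be the number of chosen coordinates, and identify $\mathbb R^M$ with the vectors supported on them. Fix $\nu$ and an integer $l\le n$ with $\gamma_\nu l\ge\mu$. Let $\mathcal Z_{\nu,l}$ be the deterministic set from Lemma 3.3 for
$$R=|U_\nu|_1\le Cq\sqrt k,\qquad\alpha=\sqrt{6l/t},\qquad r=\gamma_\nu\sqrt l/10 .$$
Since $J\le\sqrt n\le l/C_3$, for large $C_3$ we get
$$\log\#\mathcal Z_{\nu,l}\le CqJ+Cq\gamma_\nu^{-1}\sqrt{kn/t}\le ql/256.\tag{10}$$

*One point of a net.* Fix $Z'\in\mathcal Z_{\nu,l}$ with $\|U_\nu^*Z'\|_{HS}^2\le q/8$. We claim that, except with probability at most $\exp(-ql/128)$,
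$$\|P_W\Psi(U_\nu-Z')\|_{HS}\ge\gamma_\nu\sqrt l/8\qquad\text{for all $W$ of dimension $l$}.\tag{11}$$
Condition on all the matrices other than $\Gamma_\nu$. Then
$$\Psi(U_\nu-Z')=A+\gamma_\nu\Gamma_\nu(I-U_\nu^*Z')$$
with a fixed $n\times q$ matrix $A$. At most $q/2$ singular values of $U_\nu^*Z'$ exceed $\frac12$. Since $q/2-n\ge16n$, there is a subspace $E\subset\ker A$ of dimension $16n$ on which $\|(I-U_\nu^*Z')v\|_2\ge\frac12\|v\|_2$. Its image $E'=(I-U_\nu^*Z')E$ does not depend on $\Gamma_\nu$. So the restriction $G$ of $\sqrt q\,\Gamma_\nu$ to $E'$ is a standard Gaussian $n\times16n$ matrix. Restricting to $E$ gives, for every $W$,
$$\|P_W\Psi(U_\nu-Z')\|_{HS}\ge\frac{\gamma_\nu}{2\sqrt q}\|P_WG\|_{HS}.$$

The function $f(G)=\min_{\dim W=l}\|P_WG\|_{HS}$ is 1-Lipschitz. It is at least $\sqrt l$ times the smallest singular value of $G$, so (C) gives $\mathbb Ef\ge3\sqrt{nl}$. By (A), $f\ge2\sqrt{nl}$ except with probability at most $\exp(-nl/2)=\exp(-ql/128)$. This proves the claim.

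By (10), the total exceptional probability over all $\nu,l,Z'$, together with the norm bounds, is at most $Jn\exp(-q/256)+J\exp(-q/4)<1$. We fix matrices $\Gamma_\nu$ outside all these events.

*Passing to arbitrary $Z$.* Suppose that (9) holds with $\dim W=l$, and that $\|Z\|_{HS}<\sqrt q/4$. Form $\bar Z$ by adding the rows of $Z$ in each cell, placing the sum at the chosen coordinate, and setting all other rows to zero. By Lemma 3.2(2),
$$|\bar Z|_1\le R,\qquad\Psi\bar Z=\Psi Z,\qquad U_\nu^*\bar Z=U_\nu^*Z .$$
For $z\in\mathbb R^M$ put $\Theta z=(P_W\Psi z,\ \gamma_\nu\sqrt{l/q}\,U_\nu^*z)$. Each cell of level $i$ gives $t_i$ equal columns of $\Psi$ and of $U_\nu^*$, and we have kept one of them. Also $\|P_W\Gamma_i\|_{HS}^2\le4l$ and $\gamma_i^2/t_i\le2^{-i}/t$. Therefore
$$\|\Theta\|_{HS}^2\le\frac lt+\sum_{i=1}^J\frac{4\gamma_i^2l}{t_i}+\frac{\gamma_\nu^2l}{t_\nu}\le\frac{6l}t .$$
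So some $Z'\in\mathcal Z_{\nu,l}$ satisfies $\|\Theta(\bar Z-Z')\|_{HS}\le r$. The second component of $\Theta$ gives
$$\|U_\nu^*Z'\|_{HS}\le\big(\tfrac14+\tfrac1{10}\big)\sqrt q<\sqrt{q/8},$$
so (11) holds for $Z'$. The first component and (9) give $\|P_W\Psi(U_\nu-Z')\|_{HS}\le\gamma_\nu\sqrt l/10$, which contradicts (11). □

*Proof of Theorem 3.1.* Let $\Phi$ be given by (8), and fix $T$. Put $V=(\ker T)^\perp$, $m=\dim V$ and $P=P_V$. The constraint in (1) is equivalent to $P\Phi z=Py$. We write $L_p=L_p(\Phi,T)$, which we may assume finite, and prove (6).

*Few measurements.* For $x\in\Sigma_k$ and $e=-P\Phi x$ the decoder returns 0. Hence
$$\|x\|_p\le L_pk^{1/p-1/2}\|P\Phi x\|_2 .$$
Let $j=\lfloor k/t\rfloor$, so that $k/2\le jt\le k$. Let $v\in\mathbb R^n$ have independent random signs on a uniformly chosen set of $j$ coordinates, and zeros elsewhere. The vector $x=U_0v$ is $k$-sparse, with $\|x\|_2=\sqrt j$ and $\|x\|_1\ge\sqrt{jk/2}$. Moreover $\Phi x=(0,v)$, so $\mathbb E\|P\Phi x\|_2^2\le jm/n$. It follows that
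$$L_p^2\ge\frac n{2m}\qquad(p=1,2).\tag{12}$$
If $m\le2d_1$, this proves (6). From now on assume $m>2d_1$, and put
$$W=\{\xi\in\mathbb R^n:\ (0,\xi)\in V\},\qquad l=\dim W\ge m-d_1\ge m/2 .$$

*Part 1.* Let $\xi$ be an extreme point of $W\cap B_\infty^n$. At least $l$ of its coordinates are $\pm1$, so $\|\xi\|_2^2\ge m/2$. Take $x=0$, $e=(0,\xi)$ and $z=\Delta_T(e)$. Since $e\in V$ and $\Psi=U_0^*$,
$$\|\xi\|_2^2=\langle e,\Phi z\rangle=\langle U_0\xi,z\rangle\le t^{-1/2}\|z\|_1\le L_1\sqrt{k/t}\,\|\xi\|_2 .$$
So $L_1^2\ge mt/(2k)$. Multiplying by (12) gives $L_1^4\ge nt/(4k)$, which proves (6).

*Part 2.* If $l<2\mu$, then $m<4\mu$ and (12) gives $L_2^2\ge n/(8\mu)$. Otherwise let $\nu$ be the largest integer with $\gamma_\nu l\ge\mu$. Then $1\le\nu\le J$, because $\gamma_{J+1}l<1$. By maximality,
$$\gamma_\nu^2l=\gamma_{\nu+1}l<\mu .$$
For each column $u$ of $U_\nu$ take $x=0$ and $e=P\Phi u$, and let $\Delta_T(e)$ be the corresponding column of $Z$. The vector $u$ is feasible in (1) for these data, so $Z$ satisfies (9). We also have $\Phi U_\nu=(0,\gamma_\nu\Gamma_\nu)$. Proposition 3.4 and (2) now give
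$$\frac q{16}\le\|Z\|_{HS}^2\le L_2^2\|P\Phi U_\nu\|_{HS}^2\le4\gamma_\nu^2mL_2^2\le8\mu L_2^2 .$$
In both cases $L_2^2\ge n/(8\mu)=c\sqrt{nt/k}$, which proves (6). □

**Relaxing the constraint.** A fixed tolerance does not remove the lower bound. Let $\Delta_T^\epsilon(y)$ minimise $\|z\|_1$ subject to $\|T(\Phi z-y)\|_2\le\epsilon$. Suppose that it satisfies (2) with an additional constant term on the right, of any size.

For each $y$, the vectors $\lambda^{-1}\Delta^\epsilon_T(\lambda y)$ have ℓ₁ norm at most the minimum in (1), and their residuals tend to zero as $\lambda\to\infty$. So any limit point is a minimiser in (1). Choosing one for each $y$ gives a rule which satisfies (2) without the additional term. Hence $L\ge c\Lambda$ for the corresponding matrix of Theorem 3.1.

**Errors fixed in advance.** The lower bound depends on $T$ having to work for all errors. In Proposition 2.3(1), the map $T$ is Gaussian with $m\sim\kappa$ rows, and its distribution does not depend on $\Phi$. For an error fixed before $T$ is drawn, $\|Te\|_2\le2\|e\|_2$ except with probability at most $\exp(-m/2)$. By Lemma 2.1, for every matrix as in Theorem 2.5 and every such $e$, the estimate of that theorem holds with $\Lambda$ replaced by 1. It holds for all $x$ simultaneously, with probability at least $1-4\exp(-m/32)$.

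**Geometric remarks.** Let $\Phi$ be the matrix of Theorem 3.1(1). Suppose that an orthogonal projection $P$ onto $V$ has the two properties suggested by [19, Proposition 3.1], even in the weak form
$$\|P\Phi x\|_2\ge\gamma\|x\|_2\quad\text{for }x\in\Sigma_k,\qquad P\Phi(B_1^N)\supset\frac{\gamma}{\sqrt k}B_V .$$
The argument for (12) gives $\gamma^2\le m/n$. If $m>2d_1$, the extreme point argument gives $\gamma^2\le2k/(mt)$. Hence $\gamma\le C/\Lambda$, so the two properties cannot in general be obtained together with a constant $\gamma$.

Three questions remain open here. We do not know the exact order of the euclidean error when $d\le N<Cd\log\log d$. We do not know whether Theorem 2.5 holds under the hypothesis of Theorem 1.1, without the constant factor in the order of RIP. Finally, the maps which attain the two fourth-root bounds depend on $\Phi$, and our proof gives no efficient way to compute them.
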